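\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pen}{pen}

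\title{Faster generalization error bound of deep learning\\ with analytic activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in the theory of deep learning is to find out how the activation function affects the learning rate.
\citet{Suzuki18} bounded the generalization error through the degrees of freedom of kernels attached to the layers, and \citet{TeradaHirose19} extended the bound from scale invariant to arbitrary Lipschitz activations.
When the kernel eigenvalues decay like $j^{-1/s}$ with $0<s<1$, both analyses give the rate $n^{-1/(1+2s)}$.
We prove a smaller bound for every real analytic activation, including the sigmoid, the hyperbolic tangent and the softplus.
It is attained by a penalized empirical risk minimizer that does not know the eigenvalues.
Up to logarithms, the rate becomes $n^{-1/(1+s^\sharp)}+(d/n)^{1/(1+s)}$, where $s^\sharp=\max\{s,2s(1-s)\}$ and the constant does not depend on the input dimension $d$.
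For $s\ge1/2$, the exponent is that of kernel regression with a known kernel, and only the first internal layer has to satisfy the decay condition.
We show that $s^\sharp$ is optimal over the class of analytic activations for every $s$, and for the sigmoid and the hyperbolic tangent themselves when $s\notin(1/4,1/2)$.
We also show that no estimator attains this rate if the activation is not infinitely differentiable, as is the case for ReLU and ELU.
\end{abstract}

\section{Introduction}

Deep neural networks predict well in many applications, and much theoretical work tries to identify the properties responsible for this.
One part of that work concerns approximation.
A single internal layer already gives a universal approximator \citep{Cybenko89}, a network can be viewed as a discretized integral \citep{SonodaMurata17}, and additional layers can reduce the necessary width exponentially \citep{EldanShamir16}.

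Another part concerns the generalization error.
Nearly optimal rates are known for compositions of smooth functions \citep{SchmidtHieber20}.
When only norms of the weights are controlled, the available complexity bounds lead to rates of order $n^{-1/2}$ in high dimension; see \citet{BarronKlusowski18} and, for general activations, \citet{NakhlehNowak26}.
To go beyond $n^{-1/2}$, \citet{Suzuki18} took the true function to be a deep network in integral form and attached a kernel to each layer.
The degree of freedom of the $\ell$-th kernel determines a sufficient width $m_\ell$, and the variance of the empirical risk minimizer is of order $\sum_\ell m_\ell m_{\ell+1}/n$.
Eigenvalues of order $j^{-1/s}$ then give the rate $n^{-1/(1+2s)}$.
The proof used the scale invariance of activations such as the rectified linear unit (ReLU).
\citet{TeradaHirose19} removed this condition and obtained the same bound for the sigmoid, the hyperbolic tangent and the exponential linear unit (ELU).
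Degrees of freedom were later used to analyze pruning and compression \citep{SuzukiEtAl20a,SuzukiEtAl20b}, again through products of adjacent compressed widths.
We are not aware of a published improvement of the exponent $1/(1+2s)$ in this framework, apart from the norm-based exponent $1/2$.

These results show that giving up scale invariance costs nothing in the upper bound.
They leave open whether something can be gained.
We show that there is a polynomial gain for real analytic activations.
Writing $N_\ell(\lambda)$ for the degree of freedom, our main theorem replaces
\[
m_{\ell+1}m_\ell\approx m_{\ell+1}N_\ell(\lambda)
\qquad\text{by}\qquad
\sup_{1\le M\le m_{\ell+1}}M\,N_\ell(M^2\lambda).
\]
No condition is added on the input distribution or the eigenfunctions, and the weights need not be small.
Under polynomial decay, the exponent becomes $1/(1+s^\sharp)$ with $s^\sharp=\max\{s,2s(1-s)\}$.
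This exceeds both $1/(1+2s)$ and $1/2$ for every $s\in(0,1)$.
Two lower bounds show that this exponent is the best possible over analytic activations, and that it is out of reach for ReLU and ELU.

Several of our tools come from earlier work.
Nodes are sampled by leverage scores, as in \citet{Bach17}.
Sampling the increments of a chain of nets is the classical method for the entropy of convex hulls \citep{BallPajor90,CarlEtAl99}, and \citet{SiegelXu24} combine it with the smoothness of a finite dimensional dictionary.
Power series were used to embed predictors with smooth activations in a reproducing kernel Hilbert space (RKHS) by \citet{ShalevShwartzEtAl11} and \citet{ZhangEtAl16}; \citet{ScetbonHarchaoui21} study the spectra of such kernels on spheres.
\citet{VardiEtAl22} found a different separation between smooth activations and ReLU, which concerns the dependence on the width of shallow networks.
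In our argument the embedding serves a different purpose.
We apply it to divided differences of the activation, and we use it in an induction that counts subspaces instead of weights.

Section~\ref{sec:2} describes the model.
Section~\ref{sec:3} states the assumptions and constructs a finite approximation that preserves the degrees of freedom.
Section~\ref{sec:4} contains the generalization error bound, its comparison with the existing bound, and the lower bounds.
The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:2}

We work in the model of \citet{Suzuki18} and \citet{TeradaHirose19}.
The observations are
\[
Y_i=f^o(X_i)+\xi_i\quad(i=1,\dots,n),\qquad n\ge3,
\]
where $X_i\sim P_X$ on $\Rb^d$ and $\xi_i\sim N(0,\sigma^2)$ are all independent and $\sigma>0$.
We write $P_n$ for the empirical distribution of the inputs, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of $L_2(P_n)$.

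Fix a depth $L\ge2$ and an activation $\eta:\Rb\to\Rb$.
A \emph{network} $\Theta$ consists of Polish probability spaces $(\Tc_\ell,Q_\ell)$, with $\Tc_1=\{1,\dots,d\}$ and $\Tc_{L+1}=\{1\}$, together with measurable weights $h_\ell:\Tc_{\ell+1}\times\Tc_\ell\to\Rb$ and biases $b_\ell:\Tc_{\ell+1}\to\Rb$ for $\ell=1,\dots,L$.
Starting from $\phi_1(x,j)=x_j$, define
\[
F_\ell(x,\tau)=\int_{\Tc_\ell}h_\ell(\tau,w)\phi_\ell(x,w)\,\drm Q_\ell(w)+b_\ell(\tau),
\qquad
\phi_{\ell+1}(x,\tau)=\eta(F_\ell(x,\tau)).
\]
The output is $f_\Theta=F_L(\cdot,1)$.
Given a bias bound $R_b$, we call $\Theta$ \emph{$R$-bounded} if $\|h_\ell(\tau,\cdot)\|_{L_2(Q_\ell)}\le R$ and $|b_\ell(\tau)|\le R_b$ for all $\ell$ and $\tau$.

The network is \emph{finite} if every width $m_\ell=|\Tc_\ell|$ is finite.
It is then an ordinary feedforward network with weight matrices $W^{(\ell)}_{ij}=h_\ell(i,j)Q_\ell(j)$.
Let $\Fc$ be the set of finite $2R$-bounded networks, with arbitrary widths.
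The rows of their weight matrices have $\ell_1$-norm at most $2R$, so they satisfy the norm constraint of \citet{TeradaHirose19}.

Unless stated otherwise, $C$ is a constant depending only on $\eta,L,R,R_b,\sigma$ and the number $D_x$ introduced below, and $c$ is a constant depending only on $L$.
Their values may change from line to line.
We write
\[
u\lesssim v\quad\text{for}\quad u\le C(\log n)^c\,v.
\]
In particular, this notation hides no dependence on $d$, on $P_X$ or on the widths.

\section{Finite approximation preserving the degrees of freedom}\label{sec:3}

The following three assumptions are those of \citet{TeradaHirose19}.

\begin{assumption}\label{a:1}
$f^o=f_{\Theta^o}$ for an $R$-bounded network $\Theta^o$.
\end{assumption}
\begin{assumption}\label{a:2}
$\eta$ is $1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:3}
$P_X$ is supported in $\Xc=[-D_x,D_x]^d$.
\end{assumption}

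By induction on $\ell$, the functions $F_\ell$ and $\phi_\ell$ of any $2R$-bounded network are bounded by $C$ for $x\in\Xc$.
For a distribution $P$ on $\Xc$, define the Hilbert--Schmidt operator
\[
S_\ell:L_2(Q_\ell)\to L_2(P),\qquad S_\ell h=\int h(\tau)\phi_\ell(\cdot,\tau)\,\drm Q_\ell(\tau).
\]
Its range is the RKHS of the kernel $\int\phi_\ell(x,\tau)\phi_\ell(x',\tau)\,\drm Q_\ell(\tau)$, and its squared singular values $\mu^{(\ell)}_1\ge\mu^{(\ell)}_2\ge\cdots$ are the eigenvalues of that kernel.
For any Hilbert--Schmidt operator $S$ with squared singular values $\mu_j$, the degree of freedom is
\[
N(t;S)=\sum_j\frac{\mu_j}{\mu_j+t}\qquad(t>0).
\]
We put $N_\ell(t;\Theta,P)=N(t;S_\ell)$ and $N^o_\ell(t)=N_\ell(t;\Theta^o,P_X)$.

We need a two-sided form of the sampling result of \citet[Proposition~1]{Bach17}.
Adjoints are denoted by $\top$.

\begin{proposition}\label{prop:sampling}
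Let $(\phi_\tau)$ be a bounded measurable family in a Hilbert space of dimension at most $2n$, indexed by a probability space $(\Tc,Q)$.
Let $Sh=\int h(\tau)\phi_\tau\,\drm Q(\tau)$ and $t>0$.
There is a probability measure $\nu$ on at most $C\{1+N(t;S)\}\log n$ points of $\Tc$ such that $S_\nu\tilde h=\int\tilde h(\tau)\phi_\tau\,\drm\nu(\tau)$ satisfies the following.
\begin{itemize}
\item[(i)] For every $h$ there is $\tilde h$ with $\|\tilde h\|_{L_2(\nu)}\le2\|h\|_{L_2(Q)}$ and $\|Sh-S_\nu\tilde h\|\le\sqrt t\,\|h\|_{L_2(Q)}$.
\item[(ii)] $S_\nu S_\nu^\top\preceq3SS^\top+tI$.
\end{itemize}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:approx}.
\end{proof}

For $\Theta\in\Fc$, we define the \emph{effective number of parameters} at level $\lambda>0$ by
\begin{equation}\label{eq:D}
\Dc(\lambda;\Theta,P)=d\,m_2+\sum_{\ell=2}^L\Bigl\{m_\ell+\sup_{1\le M\le m_{\ell+1}}M\,N_\ell(M^2\lambda;\Theta,P)\Bigr\}.
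\end{equation}
For the true network, put $m^o_\ell=1+N^o_\ell(\lambda)$ for $2\le\ell\le L$ and $m^o_{L+1}=1$, and define
\begin{equation}\label{eq:Do}
\Dc^o(\lambda)=d\,m^o_2+\sum_{\ell=2}^L\Bigl\{m^o_\ell+\sup_{1\le M\le m^o_{\ell+1}}M\,N^o_\ell(M^2\lambda)\Bigr\}.
\end{equation}
Both quantities are at least $1$ and nonincreasing in $\lambda$.

\begin{theorem}[Approximation error bound]\label{thm:approx}
Suppose Assumptions~\ref{a:1}--\ref{a:3}, and fix $\lambda\ge1/n$.
With probability at least $1-1/(4n)$, there is $\Theta^*\in\Fc$ such that
\[
\|f_{\Theta^*}-f^o\|_n^2\le C\lambda
\qquad\text{and}\qquad
\Dc(\lambda;\Theta^*,P_n)\le C(\log n)^2\,\Dc^o(\lambda).
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:approx}.
\end{proof}

The layer-by-layer construction of $\Theta^*$ follows \citet{TeradaHirose19}.
The additional conclusion is that $\Theta^*$ inherits the degrees of freedom of $\Theta^o$ at the levels above $\lambda$.

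\section{Convergence rate for the penalized empirical risk minimizer with analytic activations}\label{sec:4}

We penalize a network by
\[
\pen(\Theta)=\inf_{\lambda>0}\Bigl\{\lambda+\frac{\Dc(\lambda;\Theta,P_n)}{n}\Bigr\}.
\]
This is a function of the widths and of the empirical Gram matrices of the layers.
For a tuning parameter $\Lambda$, let $\hat f=f_{\hat\Theta}$, where $\hat\Theta$ minimizes
\begin{equation}\label{eq:estimator}
\frac1n\sum_{i=1}^n\{Y_i-f_\Theta(X_i)\}^2+\Lambda\pen(\Theta)
\end{equation}
over $\Fc$ up to an error $1/n$.
For fixed widths, the criterion is upper semicontinuous in the parameters.
Hence a countable subfamily of $\Fc$ suffices, and $\hat\Theta$ can be chosen measurably.

We make one further assumption.

\begin{assumption}\label{a:4}
$\eta$ is real analytic on $\Rb$.
\end{assumption}

The sigmoid, the hyperbolic tangent and the softplus satisfy Assumptions~\ref{a:2} and \ref{a:4}.
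So do GELU and SiLU after division by their Lipschitz constants, which only changes $R$.
We do not require a single Taylor series of $\eta$ to converge on the whole range of the pre-activations.

Analyticity enters the upper bound only through the next lemma.
By the \emph{first layer} of a network we mean $(Q_1,\Tc_2,Q_2,h_1,b_1)$.

\begin{lemma}\label{lem:analytic}
Suppose Assumptions~\ref{a:2} and \ref{a:4}, and fix the first layer of a $2R$-bounded network.
There are a separable Hilbert space $\Hb$, a measurable map $\Psi:\Xc\to\Hb$ with $\|\Psi(x)\|\le2$, and a set $\Kc$ of functions on $\Xc$ bounded by $C$, all depending only on this layer, with the following properties.
\begin{itemize}
\item[(i)] Every $2R$-bounded network with this first layer has $F_\ell(\cdot,\tau)\in\Kc$ for all $\ell\ge2$ and all $\tau$.
\item[(ii)] For $g,g'\in\Kc$, there is $a\in\Hb$ with $\|a\|\le C$ and $\eta(g)-\eta(g')=\langle a,\Psi\rangle\,(g-g')$ on $\Xc$.
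\item[(iii)] Every network as in (i) has $N_\ell(t;\Theta,P)\le Ct^{-1/2}$ for $3\le\ell\le L$, all $t>0$ and all $P$ on $\Xc$.
\end{itemize}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:analytic}.
\end{proof}

Multiplication by the functions $\langle a,\Psi\rangle$ cannot spread a subspace over many more dimensions.

\begin{lemma}\label{lem:product}
Let $V\subset L_2(P)$ have dimension $k$, and let $K\ge1$.
There is a subspace $U\subset L_2(P)$ with $\dim U\le K$ such that
\[
\dist(\langle a,\Psi\rangle u,\,U)\le2\sqrt{k/K}\;\|a\|\,\|u\|_{L_2(P)}\qquad(a\in\Hb,\ u\in V).
\]
\end{lemma}
\begin{proof}
Let $(e_j)$ be an orthonormal basis of $V$.
The operator $a\otimes u\mapsto\langle a,\Psi\rangle u$ from $\Hb\otimes V$ to $L_2(P)$ has squared Hilbert--Schmidt norm $\sum_j\int\|\Psi\|^2e_j^2\,\drm P\le4k$.
Its $(\lfloor K\rfloor+1)$-th singular value is therefore at most $2\sqrt{k/K}$.
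Take for $U$ the span of its first $\lfloor K\rfloor$ left singular vectors.
\end{proof}

These lemmas give a bound on the covering number.
For $2\le\ell\le L$, let $\Cc_\ell(\lambda,B,P)$ be the set of $\Theta\in\Fc$ such that
\[
d\,m_2\le B,\qquad \max_{2\le i\le L}m_i\le B,\qquad
M\,N_i(M^2\lambda;\Theta,P)\le B\quad(2\le i<\ell,\ 1\le M\le m_{i+1}).
\]
The last condition concerns only the layers before the $\ell$-th.
Put
\[
\Gc_\ell(\lambda,B,P)=\{S_\ell h\mid\Theta\in\Cc_\ell(\lambda,B,P),\ \|h\|_{L_2(Q_\ell)}\le1\}.
\]

\begin{proposition}\label{prop:cover}
Suppose Assumptions~\ref{a:2} and \ref{a:4}.
Let $P$ be supported on at most $2n$ points of $\Xc$, and let $\lambda\ge n^{-2}$ and $B\ge1$.
Then $\Gc_\ell(\lambda,B,P)$ has a net in $L_2(P)$ with radius $\lesssim\sqrt\lambda$ and log-cardinality $\lesssim B$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:cover}.
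\end{proof}

A network in this class may have of the order of $B^2$ weights, so the proposition does not follow from counting parameters.
The level $M^2\lambda$ arises as follows.
Consider changes of size $M\sqrt\lambda$ in the pre-activations of the next layer.
Lemma~\ref{lem:product} shows that, outside a fixed subspace, their effect on the nodes is smaller by a factor $\sqrt M$.
Sampling $M$ nodes gains a second factor $\sqrt M$.
Thus only about $M$ nodes must be described with accuracy $M\sqrt\lambda$, and each description costs about $N_\ell(M^2\lambda)$.

\begin{theorem}[Generalization error bound]\label{thm:main}
Suppose Assumptions~\ref{a:1}--\ref{a:4}.
There are constants $C$ and $c$ such that, whenever $\Lambda\ge C(\log n)^c$,
\begin{equation}\label{eq:main}
\|\hat f-f^o\|_{L_2(P_X)}^2\le C\Lambda(\log n)^2\,\inf_{\lambda>0}\Bigl\{\lambda+\frac{\Dc^o(\lambda)}{n}\Bigr\}
\end{equation}
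with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

From now on we take $\Lambda=C(\log n)^c$.
Up to constants and logarithms, the main theorem of \citet{TeradaHirose19} gives the bound
\begin{equation}\label{eq:old}
\lambda+\frac1n\sum_{\ell=1}^Lm^o_\ell m^o_{\ell+1}\qquad(m^o_1=d),
\end{equation}
provided that the widths are chosen according to the unknown $N^o_\ell(\lambda)$.
We have $\Dc^o(\lambda)\le2\sum_\ell m^o_\ell m^o_{\ell+1}$.
Hence \eqref{eq:main} recovers \eqref{eq:old} at the best $\lambda$, up to logarithms, for every spectrum and without knowing it.

To see the size of the improvement, suppose that the eigenvalues of $\Theta^o$ under $P_X$ satisfy
\begin{equation}\label{eq:eigen}
\mu^{(\ell)}_j\le a\,j^{-1/s_\ell}\qquad(j\ge1,\ 2\le\ell\le L)
\end{equation}
with $s_\ell\in(0,1]$.
The traces are bounded, so the value $s_\ell=1$ is always available.

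\begin{corollary}\label{cor:poly}
Suppose Assumptions~\ref{a:1}--\ref{a:4} and \eqref{eq:eigen}.
Put $\bar s_2=s_2$, $\bar s_\ell=\min\{s_\ell,1/2\}$ for $3\le\ell\le L$, $\bar s_{L+1}=0$, and
\[
s^\sharp=\max_{2\le\ell\le L}\bigl\{\bar s_\ell+\bar s_{\ell+1}(1-2\bar s_\ell)_+\bigr\}\le\max\{s_2,1/2\}.
\]
With probability at least $1-1/n$,
\begin{equation}\label{eq:rate}
\|\hat f-f^o\|_{L_2(P_X)}^2\lesssim n^{-\frac1{1+s^\sharp}}+\Bigl(\frac dn\Bigr)^{\frac1{1+s_2}},
\end{equation}
where the constant may also depend on $a$ and on the $s_\ell$.
\end{corollary}
\begin{proof}
We have $N^o_\ell(t)\le Ct^{-s_\ell}$ for all $t>0$, by comparison with an integral if $s_\ell<1$ and by the trace bound if $s_\ell=1$.
Lemma~\ref{lem:analytic}(iii) allows us to replace $s_\ell$ by $\bar s_\ell$.
Thus $MN^o_\ell(M^2\lambda)\le CM^{1-2\bar s_\ell}\lambda^{-\bar s_\ell}$.
For $\lambda\le1$ we also have $m^o_{\ell+1}\le C\lambda^{-\bar s_{\ell+1}}$, and so $\Dc^o(\lambda)\le C(d\lambda^{-s_2}+\lambda^{-s^\sharp})$.
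If $d\le n$, take for $\lambda$ the larger of the two terms in \eqref{eq:rate}.
If $d>n$, the claim holds because $\hat f$ and $f^o$ are bounded.
\end{proof}

When $s_2\ge1/2$, the bound is $(d/n)^{1/(1+s_2)}$, whatever the spectra of the later layers are.
Its exponent is that of regression in a single known RKHS with the eigenvalues of the first internal layer \citep{CaponnettoDeVito07}.

Now let $s_2=\dots=s_L=s<1$, so that
\[
s^\sharp=\max\{s,\,2s(1-s)\}.
\]
The rate of \citet{TeradaHirose19} is then $n^{-1/(1+2s)}+d^2/n$.
Neither term of \eqref{eq:rate} exceeds it, and both are polynomially smaller when $d\le n^\gamma$ with $\gamma<s/(1+2s)$.
The uniformity in $d$ is essential in this comparison.
For fixed $d$, polynomial approximation of analytic functions gives a nearly parametric rate, but with a factor such as $(\log n)^d$, which makes it useless already for $d\asymp\log n$.

We finally examine whether the exponent can be improved and whether Assumption~\ref{a:4} can be dropped.
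Let
\[
\mathfrak R_n=\inf_{\tilde f}\ \sup_{P_X,\Theta^o}\Eb\|\tilde f-f^o\|^2_{L_2(P_X)}.
\]
The infimum is over all estimators.
The supremum is over the distributions on $[-1,1]^d$ and the $R$-bounded networks, with $R_b=R$, that satisfy \eqref{eq:eigen} with every $s_\ell=s$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $L\ge3$, $s\in(0,1)$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $s\notin(1/4,1/2)$, let $\eta$ be the sigmoid or the hyperbolic tangent.
Otherwise let $\eta$ be the function \eqref{eq:special}, which depends only on $s$ and satisfies Assumptions~\ref{a:2} and \ref{a:4}.
There are $R$ and $a$ such that, for all large $n$ and some $d=O(\log n)$,
\[
\mathfrak R_n\ge n^{-\frac1{1+s^\sharp}-\varepsilon}.
\]
\item[(b)] Let $\eta$ be any $1$-Lipschitz function that is not infinitely differentiable.
There are $R$ and $a$ such that, for infinitely many $n$ and some $d\le n^\varepsilon$,
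\[
\mathfrak R_n\ge n^{-\frac{1+s}{1+3s}-\varepsilon}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:lower}.
\end{proof}

By (a), no smaller function of $s$ can replace $s^\sharp$ in Corollary~\ref{cor:poly}.
Moreover, $(1+s)/(1+3s)<1/(1+s^\sharp)$ for all $s\in(0,1)$.
By (b), therefore, no estimator satisfies \eqref{eq:rate} for ReLU, for ELU, or for any nonlinear scale invariant activation.
The table lists the exponent $\alpha$ of the rate $n^{-\alpha}$ for several values of $s$.
\begin{center}
\begin{tabular}{l|cccc}
 & $s=1/4$ & $s=1/3$ & $s=1/2$ & $s=3/4$\\\hline
Attained by \citet{TeradaHirose19} & $2/3$ & $3/5$ & $1/2$ & $2/5$\\
Cannot be exceeded if $\eta\notin C^\infty$ & $5/7$ & $2/3$ & $3/5$ & $7/13$\\
Attained here for analytic $\eta$ & $8/11$ & $9/13$ & $2/3$ & $4/7$
\end{tabular}
\end{center}

\section{Conclusion}

For analytic activations, the number of weights in the bound of \citet{Suzuki18} and \citet{TeradaHirose19} can be replaced by the effective number of parameters \eqref{eq:Do}.
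One estimator attains the resulting bound for all spectra.
Under polynomial decay, it improves the exponent from $1/(1+2s)$ to $1/(1+s^\sharp)$, which is optimal over this class of activations and unattainable for activations of finite smoothness.
In this framework, sigmoid and hyperbolic tangent networks are thus easier to estimate than ReLU and ELU networks with the same eigenvalue decay.

Some questions remain open.
For the sigmoid and the hyperbolic tangent with $1/4<s<1/2$, we have no matching lower bound.
The radius $R$ in Theorem~\ref{thm:lower} depends on $\varepsilon$, so a better exponent depending on $R$ is not excluded, and we do not claim that the term containing $d$ is optimal.
Our constant $C$ may be doubly exponential in $L$, and we have not optimized the power of $\log n$.
As in the earlier work, we do not address the cost of computing the estimator.

\appendix

\bigskip\noindent
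The proofs use some elementary facts about the degree of freedom.
By the Eckart--Young theorem,
\begin{equation}\label{eq:variational}
\tilde N(t;S):=\sum_j\min\{1,\mu_j/t\}=\min_{A}\bigl\{\rank A+t^{-1}\|S-A\|_\HS^2\bigr\},
\end{equation}
and clearly $N\le\tilde N\le2N$.
For two operators between the same spaces, it follows that
\begin{equation}\label{eq:perturb}
N(t;S')\le4N(t;S)+2t^{-1}\|S-S'\|_\HS^2.
\end{equation}
If $S'$ has rank at most $m$ and its squared singular values satisfy $\mu'_j\le\alpha\mu_j+\beta$ with $\alpha\ge1$, then
\begin{equation}\label{eq:dominate}
N(t;S')\le2\alpha N(t;S)+m\beta/t.
\end{equation}
Finally, $N(t;S)\le\|S\|_\HS^2/t$, and $N(t/\alpha;S)\le\alpha N(t;S)$ for $\alpha\ge1$.
We call the numbers $1,2,4,\dots$ \emph{dyadic}.

\section{Proofs of Proposition~\ref{prop:sampling} and Theorem~\ref{thm:approx}}\label{app:approx}

\subsection{Proof of Proposition~\ref{prop:sampling}}

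We use the following consequence of the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp12}.
Let $Z_i$ be independent positive semidefinite $k\times k$ matrices with $\|Z_i\|\le\kappa$ and $\sum_i\Eb Z_i=I$.
Then $\frac12I\preceq\sum_iZ_i\preceq\frac32I$ with probability at least $1-2k\exp\{-1/(12\kappa)\}$.

Write $T=SS^\top$, $N=N(t;S)$ and $\Gamma=(T+tI)^{-1/2}$.
If $N=0$, take a point mass at some $\tau$ with $\phi_\tau=0$.
Otherwise $p(\tau)=(1+\|\Gamma\phi_\tau\|^2/N)/2$ is a probability density with respect to $Q$.
Draw $\tau_1,\dots,\tau_m$ independently from it, and put
\[
\nu_0=\frac1m\sum_{i=1}^m\frac{\delta_{\tau_i}}{p(\tau_i)},\qquad
T_0=\int\phi_\tau\phi_\tau^\top\,\drm\nu_0,\qquad
Z_i=\frac1m\Gamma\Bigl(\frac{\phi_{\tau_i}\phi_{\tau_i}^\top}{p(\tau_i)}+tI\Bigr)\Gamma.
\]
Then $\|Z_i\|\le(2N+1)/m$ and $\sum_i\Eb Z_i=I$.
The mass of $\nu_0$ is at most $2$.
By Hoeffding's inequality, it is at least $1/2$ with probability at least $1-e^{-m/8}$.
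For $m=\lceil C(1+N)\log n\rceil$, some outcome therefore has mass in $[1/2,2]$ and satisfies
\[
\tfrac12(T+tI)\preceq T_0+tI\preceq\tfrac32(T+tI).
\]
Let $\nu$ be the normalization of $\nu_0$.
Then $S_\nu S_\nu^\top\preceq2T_0\preceq3T+tI$, which is (ii).
Also $T\preceq2T_0+tI\preceq4S_\nu S_\nu^\top+tI$.
By the lemma of \citet{Douglas66}, $SS^\top\preceq GG^\top$ implies $S=GE$ for a contraction $E$.
With $G=(2S_\nu,\sqrt t\,I)$, this gives $Sh=2S_\nu h'+\sqrt t\,e$, where $\|h'\|^2+\|e\|^2\le\|h\|^2$.
Taking $\tilde h=2h'$ proves (i).

\subsection{Proof of Theorem~\ref{thm:approx}}

\noindent{\bf Step 1} (construction).
Write $\hat N_\ell(t)=N_\ell(t;\Theta^o,P_n)$, and mark the functions of $\Theta^o$ by the superscript $o$.
For $2\le\ell\le L$, apply Proposition~\ref{prop:sampling} in $L_2(P_n)$ to the family $\phi^o_\ell(\cdot,\tau)$ with $t=\lambda$.
This gives a measure $\nu_\ell$ on $m_\ell\le C\{1+\hat N_\ell(\lambda)\}\log n\le Cn\log n$ points.

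Let $\Theta^*$ have these points as nodes and the $\nu_\ell$ as measures.
It keeps $Q_1$, the first weights and the biases of $\Theta^o$.
For $\ell\ge2$, the row $h^o_\ell(\tau,\cdot)$ is replaced by the function $\tilde h$ of Proposition~\ref{prop:sampling}(i).
Then $\Theta^*\in\Fc$.
The errors $e_\ell=\max_\tau\|F^*_\ell(\cdot,\tau)-F^o_\ell(\cdot,\tau)\|_n$, with the maximum over the retained nodes, satisfy $e_1=0$ and $e_\ell\le R\sqrt\lambda+2Re_{\ell-1}$.
Hence $e_\ell\le C\sqrt\lambda$ for all $\ell$, which proves the first assertion.

\medskip\noindent{\bf Step 2} (from $P_X$ to $P_n$).
Fix $t>0$.
Let $\Pi$ be the projection in $L_2(Q_\ell)$ onto the right singular vectors of $S^o_\ell$, under $P_X$, for which $\mu_j>t$.
By \eqref{eq:variational},
\[
\hat N_\ell(t)\le\rank\Pi+\frac1{nt}\sum_{i=1}^n\|(I-\Pi)\phi^o_\ell(X_i,\cdot)\|^2_{L_2(Q_\ell)}.
\]
The summands are independent, lie in $[0,C]$, and have mean $\sum_{\mu_j\le t}\mu_j$.
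Apply Bernstein's inequality with $t=M^2\lambda$, for every $\ell$ and every dyadic $M\le Cn\log n$.
Since $n\lambda\ge1$, with probability at least $1-1/(4n)$ we have simultaneously
\begin{equation}\label{eq:empirical}
\hat N_\ell(M^2\lambda)\le4N^o_\ell(M^2\lambda)+CM^{-2}\log n.
\end{equation}
In particular, $m_\ell\le Cm^o_\ell(\log n)^2$.

\medskip\noindent{\bf Step 3} (the effective number of parameters).
The $\ell$-th operator of $\Theta^*$ differs from $S_{\nu_\ell}$ by at most $e_{\ell-1}$ in Hilbert--Schmidt norm.
Combining \eqref{eq:perturb}, Proposition~\ref{prop:sampling}(ii), \eqref{eq:dominate} and \eqref{eq:empirical}, we get
\[
MN_\ell(M^2\lambda;\Theta^*,P_n)\le C\{MN^o_\ell(M^2\lambda)+m_\ell+\log n\}
\]
for dyadic $M\le m_{\ell+1}$.
The degree of freedom is nonincreasing.
Consequently, restricting the supremum in \eqref{eq:D} to dyadic $M$ loses at most a factor $2$.
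For the same reason, enlarging the range of $M$ in \eqref{eq:Do} by a factor $\alpha\ge1$ increases the supremum by at most the factor $\alpha$.
The second assertion follows with $\alpha=C(\log n)^2$.

\section{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

Let $H\le C$ bound all pre-activations of $2R$-bounded networks on $\Xc$.
By analyticity and compactness, there are $A\ge1$ and $\rho>0$ such that
\[
|\eta^{(r)}(y)|\le A\,r!\,\rho^{-r},\qquad|\eta^{(r+1)}(y)|\le A\,r!\,\rho^{-r}\qquad(|y|\le H,\ r\ge0).
\]
Define $\theta>0$ by $4R\theta\max\{1,4AR/\rho\}^L=\rho/2$.

\medskip\noindent{\bf Step 1} (a partition whose size does not depend on $d$).
The map $x\mapsto F_1(x,\cdot)$ is affine from $L_2(Q_1)$ to $L_2(Q_2)$.
Its linear part has Hilbert--Schmidt norm at most $2R$, so its $(k+1)$-th singular value is at most $2R/\sqrt k$.
Since $\|x\|_{L_2(Q_1)}\le D_x$ on $\Xc$, the image of $\Xc$ lies within $2RD_x/\sqrt k$ of a ball of radius $2RD_x$ and dimension at most $k$.
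Choose $k$ so that this distance is at most $\theta/4$, and take a $\theta/4$-net of the ball.
This partitions $\Xc$ into $J\le C$ Borel cells, on each of which $F_1(x,\cdot)$ has diameter at most $\theta$ in $L_2(Q_2)$.
By Assumption~\ref{a:2}, the same holds for $\phi_2(x,\cdot)$.

Fix a cell and a point $x_0$ in it.
For $x$ in the cell, put
\[
v(x)=\frac{\phi_2(x,\cdot)-\phi_2(x_0,\cdot)}{2\theta},\qquad\text{so that}\quad\|v(x)\|_{L_2(Q_2)}\le\frac12.
\]

\noindent{\bf Step 2} (power series on a cell).
Consider the sequences $a=(a_r)_{r\ge0}$, with $a_r$ in the Hilbert tensor power $L_2(Q_2)^{\otimes r}$, for which $|a|:=\sum_r\|a_r\|$ is finite.
They form a separable Banach algebra under $(aa')_r=\sum_ia_i\otimes a'_{r-i}$.
For each $x$ in the cell, the evaluation
\[
a\mapsto a(x)=\sum_r\langle a_r,v(x)^{\otimes r}\rangle
\]
is linear, multiplicative and of norm at most one.
We say that $a$ \emph{represents} the function $x\mapsto a(x)$.
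Note that $a(x_0)=a_0$.

Put $[a]=\sum_{r\ge1}\|a_r\|$, and let $\Kb$ be the convex set $\{a\mid|a_0|\le H,\ [a]\le\rho/2\}$.
For $a\in\Kb$, define
\[
\eta(a)=\sum_{r\ge0}\frac{\eta^{(r)}(a_0)}{r!}(a-a_0)^r,
\]
and define $\eta'(a)$ in the same way.
Both series converge uniformly on $\Kb$, so they are continuous in $a$.
They represent $\eta(a(x))$ and $\eta'(a(x))$, and they satisfy
\begin{equation}\label{eq:calculus}
|\eta(a)|\le2A,\qquad|\eta'(a)|\le2A,\qquad[\eta(a)]\le(2A/\rho)\,[a].
\end{equation}

The function $F_2(\cdot,\tau)$ is represented by $(F_2(x_0,\tau),\,2\theta h_2(\tau,\cdot),\,0,\dots)$, whose seminorm $[\,\cdot\,]$ is at most $4R\theta$.
Suppose that $F_\ell(\cdot,w)$ is represented by $a(w)\in\Kb$, measurably in $w$.
Then $F_{\ell+1}(\cdot,\tau)$ is represented by the Bochner integral
\[
\int h_{\ell+1}(\tau,w)\,\eta(a(w))\,\drm Q_{\ell+1}(w)+b_{\ell+1}(\tau).
\]
Its zeroth term is $F_{\ell+1}(x_0,\tau)\in[-H,H]$.
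By \eqref{eq:calculus}, its seminorm is at most $(4AR/\rho)\sup_w[a(w)]$.
The choice of $\theta$ therefore keeps the representatives in $\Kb$ for all $2\le\ell\le L$.

\medskip\noindent{\bf Step 3} (the three properties).
Let $\Kc$ consist of the functions that are represented on every cell by an element of $\Kb$.
They are bounded by $H+\rho/2$, and Step~2 gives (i).

Let $\Hb$ be the orthogonal sum of $J$ copies of $\bigoplus_{r\ge0}L_2(Q_2)^{\otimes r}$, one for each cell.
Let $\Psi(x)$ equal $(v(x)^{\otimes r})_{r\ge0}$ in the copy of the cell containing $x$, and zero in the others.
Then $\|\Psi(x)\|^2\le4/3$.
A function represented on every cell by an element of norm at most $2A$ equals $\langle a,\Psi\rangle$ for some $a\in\Hb$ with $\|a\|\le2A\sqrt J$.
By \eqref{eq:calculus} and the convexity of $\Kb$, this applies to $\int_0^1\eta'(g'+t(g-g'))\,\drm t$ for $g,g'\in\Kc$.
This proves (ii).

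For $\ell\ge3$, the same argument gives $\phi_\ell(x,\tau)=\langle a(\tau),\Psi(x)\rangle$ with $a(\tau)$ measurable and $\|a(\tau)\|\le C$.
Hence $S_\ell$ is the composition of $h\mapsto\int h(\tau)a(\tau)\,\drm Q_\ell$ and $a\mapsto\langle a,\Psi\rangle$.
Both factors have Hilbert--Schmidt norm at most $C$, so $\sum_j(\mu_j^{(\ell)})^{1/2}\le C$.
Now (iii) follows from $\mu/(\mu+t)\le\sqrt{\mu/t}$.

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

Put $\epsilon=\sqrt\lambda\ge1/n$.
Norms and distances of functions refer to $L_2(P)$.
We use the volumetric bound: in a ball of radius $C$ and dimension $k$, every $\epsilon$-separated set has log-cardinality $\lesssim k$.
Since $\dim L_2(P)\le2n$, this proves the proposition when $B>n$.
Assume from now on that $B\le n$.

\subsection{Reduction to a fixed first layer}

For a finite network, put $\omega_i(\tau)=(h_i(\tau,j)\sqrt{Q_i(j)})_j$ and $\Phi_i(x)=(\sqrt{Q_i(j)}\,\phi_i(x,j))_j$.
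Then $\|\omega_i(\tau)\|_2\le2R$ and
\[
F_i(x,\tau)=\langle\omega_i(\tau),\Phi_i(x)\rangle+b_i(\tau).
\]
Conversely, any rows of norm at most $2R$ define a $2R$-bounded network through this formula, with $h_i(\tau,j)=0$ when $Q_i(j)=0$.
The operator $\omega\mapsto\langle\omega,\Phi_i\rangle$ on $\Rb^{m_i}$ has the same nonzero singular values as $S_i$, and the same image of the unit ball.

Given $m_2$, a first layer is described by the unit vectors $\sqrt{Q_1}$ and $\sqrt{Q_2}$, the $m_2$ rows $\omega_1(\tau)$, and the $m_2$ biases.
Their total dimension is at most $4dm_2\le4B$.
Hence there is a list of first layers, of log-cardinality $\lesssim B$, that approximates all of these vectors and numbers within $1/n$ each in Euclidean norm.

Replace the first layer of $\Theta$ by its approximation, and keep $\omega_i$ and $b_i$ for $i\ge2$ and $Q_i$ for $i\ge3$.
By induction on $i$, every $\Phi_i(x)$ changes by at most $C/n\le C\epsilon$.
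The elements of $\Gc_\ell$ therefore move by at most $C\epsilon$.
By \eqref{eq:perturb}, the new network belongs to $\Cc_\ell(\lambda,CB,P)$.
After renaming $CB$ as $B$, it suffices to treat networks with one fixed first layer.
Denote these classes by $\Cc_\ell$, and take $\Psi$ and $\Kc$ from Lemma~\ref{lem:analytic}.
Since $B\le Cn$, there are $\lesssim1$ dyadic numbers up to $B$.

\subsection{Induction over the layers}

\noindent{\bf Claim.}
{\it For $2\le\ell\le L$ and dyadic $M\le B$, there is a finite list $\Vc_{\ell,M}$ of subspaces of dimension $\lesssim B/M$, with log-cardinality $\lesssim B$, that has the following property.
If $\Theta\in\Cc_\ell$ and $MN_\ell(M^2\lambda;\Theta,P)\le B$, then some $V\in\Vc_{\ell,M}$ satisfies
\[
\sup_{\|h\|_{L_2(Q_\ell)}\le1}\dist(S_\ell h,V)\lesssim M\epsilon.
\]}

For $M=1$ the extra condition always holds, because $N_\ell\le m_\ell\le B$.
The proposition then follows by taking an $\epsilon$-net of the ball of radius $C$ in each $V\in\Vc_{\ell,1}$.

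For $\ell=2$, the operator $S_2$ is fixed.
If it satisfies the extra condition, take the single subspace spanned by its left singular vectors with $\mu_j>M^2\lambda$.
This has dimension at most $2N_2(M^2\lambda)\le2B/M$ and error at most $M\epsilon$.
Otherwise there is nothing to prove.

Assume the claim for some $\ell<L$.
Fix a dyadic $M_+\le B$ and put $K=B/M_+\ge1$.
Let $\Theta\in\Cc_{\ell+1}$ satisfy $N_{\ell+1}(M_+^2\lambda;\Theta,P)\le K$, and write $g_\tau=F_\ell(\cdot,\tau)$.
We construct a suitable subspace for $\Theta$, and then count the subspaces that can arise.

\medskip\noindent{\bf Step 1} (selection of nodes).
Apply Proposition~\ref{prop:sampling} with $t=M_+^2\lambda$.
It gives a probability measure $\nu$ on a set $I\subset\Tc_{\ell+1}$ with $|I|\lesssim K$.
Every $S_{\ell+1}h$ with $\|h\|\le1$ is within $M_+\epsilon$ of a function
\begin{equation}\label{eq:mixture}
\int\tilde h(\tau)\,\eta(g_\tau)\,\drm\nu(\tau),\qquad\|\tilde h\|_{L_2(\nu)}\le2.
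\end{equation}
Let $M_0$ be the dyadic number with $M_0\le|I|<2M_0$.
Then $M_0\le m_{\ell+1}\le B$.
In the remaining steps, $M$ and $M'$ denote dyadic numbers not exceeding $M_0$.

\medskip\noindent{\bf Step 2} (nets for the pre-activations).
Since $\Theta\in\Cc_{\ell+1}$ and $M\le m_{\ell+1}$, the induction hypothesis applies to every $M$ and provides a member of $\Vc_{\ell,M}$.
We call $M_0$, together with these members, the \emph{record} of $\Theta$.
The set of possible records has log-cardinality $\lesssim B$.

Let $V_M$ be spanned by the constants and the recorded subspaces with index $M'\ge M$.
Then $V_1\supset V_2\supset\dots\supset V_{M_0}$ and $\dim V_M\lesssim B/M$.
Each $g_\tau$ is a constant plus $S_\ell h$ with $\|h\|\le2R$.
By Lemma~\ref{lem:analytic}(i), there is thus a number $1\le\gamma\lesssim1$, independent of $\Theta$, such that all the $g_\tau$ belong to
\[
\Ec=\{g\in\Kc\mid\dist(g,V_M)\le\gamma M\epsilon\ \text{ for every }M\}.
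\]
The set $\Ec$ depends only on the record.
For each record and each $M$, fix a maximal $3\gamma M\epsilon$-separated subset $\Ec_M\subset\Ec$.
The projections of its elements onto $V_M$ are $\epsilon$-separated, so
\[
\log|\Ec_M|\lesssim B/M.
\]
Choose $g_{\tau,M}\in\Ec_M$ within $3\gamma M\epsilon$ of $g_\tau$.
For $M<M_0$, put $\Delta_{\tau,M}=\eta(g_{\tau,M})-\eta(g_{\tau,2M})$.
Then
\begin{equation}\label{eq:telescope}
\Bigl\|\eta(g_\tau)-\eta(g_{\tau,M_0})-\sum_{M<M_0}\Delta_{\tau,M}\Bigr\|=\|\eta(g_\tau)-\eta(g_{\tau,1})\|\le3\gamma\epsilon.
\end{equation}

\noindent{\bf Step 3} (a subspace determined by the record).
Apply Lemma~\ref{lem:product} to each $V_{M'}$ with the present $K$, and let $U$ be the sum of the resulting subspaces.
It depends only on the record, and $\dim U\lesssim K$.
We show that
\begin{equation}\label{eq:gain}
\dist(\Delta_{\tau,M},U)\lesssim\sqrt{MM_+}\;\epsilon.
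\end{equation}
By Lemma~\ref{lem:analytic}(ii), $\Delta_{\tau,M}=\psi u$, where $u=g_{\tau,M}-g_{\tau,2M}$ and $\psi=\langle a,\Psi\rangle$ with $\|a\|\le C$.
We have $\|u\|\le9\gamma M\epsilon$.
Since both terms of $u$ belong to $\Ec$, we also have $\dist(u,V_{M'})\le2\gamma M'\epsilon$ for every $M'$.
Let $\Pi_{M'}$ be the orthogonal projection onto $V_{M'}$, and decompose
\[
u=\sum_{M'\le M}u_{M'}+(u-\Pi_1u),\qquad u_M=\Pi_Mu,\qquad u_{M'}=(\Pi_{M'}-\Pi_{2M'})u\quad(M'<M).
\]
Here $u_{M'}\in V_{M'}$ and $\|u_{M'}\|\lesssim M'\epsilon$.
Lemma~\ref{lem:product} yields
\[
\dist(\psi u_{M'},U)\lesssim\sqrt{\frac{B/M'}{K}}\;M'\epsilon=\sqrt{M'M_+}\;\epsilon.
\]
Moreover, $\|\psi\cdot(u-\Pi_1u)\|\lesssim\epsilon$, because $|\psi|\le C$.
Summing over $M'\le M$ proves \eqref{eq:gain}.

\medskip\noindent{\bf Step 4} (sampling the increments).
For $M<M_0$, consider the components of the $\Delta_{\tau,M}$ orthogonal to $U$, as a family indexed by $(I,\nu)$.
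By \eqref{eq:gain}, the associated operator has squared Hilbert--Schmidt norm $\lesssim MM_+\lambda$.
Its degree of freedom at $t=M_+\lambda$ is therefore $\lesssim M$.
Proposition~\ref{prop:sampling} gives a set $I_M\subset I$ with $|I_M|\lesssim M$ such that
\begin{equation}\label{eq:increment}
\dist\Bigl(\int\tilde h(\tau)\Delta_{\tau,M}\,\drm\nu(\tau),\ U+\spn\{\Delta_{\tau,M}\mid\tau\in I_M\}\Bigr)\le2\sqrt{M_+}\,\epsilon
\end{equation}
whenever $\|\tilde h\|_{L_2(\nu)}\le2$.

\medskip\noindent{\bf Step 5} (counting).
Define
\[
V=U+\spn\{\eta(g_{\tau,M_0})\mid\tau\in I\}+\sum_{M<M_0}\spn\{\Delta_{\tau,M}\mid\tau\in I_M\}.
\]
Then $\dim V\lesssim K=B/M_+$.
By \eqref{eq:mixture}, \eqref{eq:telescope} and \eqref{eq:increment}, we have $\dist(S_{\ell+1}h,V)\lesssim M_+\epsilon$ for all $\|h\|\le1$.

Given the record, $V$ is determined by fewer than $2M_0$ elements of $\Ec_{M_0}$ and, for each $M<M_0$, by $\lesssim M$ elements of $\Ec_M\times\Ec_{2M}$.
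Neither $\nu$ nor the labels of the nodes are needed.
The logarithm of the number of possible subspaces is thus
\[
\lesssim B+\sum_{M\le M_0}M\cdot\frac BM\lesssim B.
\]
Taking these subspaces as $\Vc_{\ell+1,M_+}$ completes the induction.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the first two subsections, $\lambda$ ranges over the $O(\log n)$ numbers $2^i/n$ in $[1/n,2]$.
Put
\[
\Fc_\lambda=\{\Theta\in\Fc\mid\Dc(\lambda;\Theta,P_n)\le n\lambda\},\qquad g_\Theta=f_\Theta-f^o.
\]
An output $f_\Theta$ is the sum of a bounded constant and $S_Lh$ with $\|h\|\le2R$.
Hence the conclusion of Proposition~\ref{prop:cover} also holds for $\{g_\Theta\mid\Theta\in\Cc_L(\lambda,B,P)\}$.
By doubling the radius, we take every net inside the class that it covers.

\subsection{Comparison of the empirical norms}

Let $X'_1,\dots,X'_n$ be an independent sample from $P_X$, and let $\bar P$ be the empirical distribution of all $2n$ inputs.
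Condition on the unordered pairs $\{X_i,X'_i\}$.
For a fixed function $g$ bounded by $C$, the quantity $\|g\|_n^2$ is then an average of independent bounded nonnegative variables, with expectation $\|g\|^2_{L_2(\bar P)}$.
By Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
\|g\|^2_{L_2(\bar P)}\le2\|g\|_n^2+Cx/n
\end{equation}
with conditional probability at least $1-e^{-x}$.

Let $\Gc$ be a class bounded by $C$ and determined by $\bar P$.
Suppose that it has a net in $L_2(\bar P)$ with radius $\lesssim\sqrt\lambda$ and log-cardinality $\lesssim n\lambda$.
Apply \eqref{eq:bernstein} to the points of the net, and use $\|\cdot\|_n^2\le2\|\cdot\|^2_{L_2(\bar P)}$ for the remainders.
Outside an event of probability $1/(Cn^2)$, where $C$ is as large as we wish, we obtain
\begin{equation}\label{eq:compare}
\|g\|^2_{L_2(\bar P)}-C\|g\|_n^2\lesssim\lambda\qquad(g\in\Gc).
\end{equation}

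The class $\Fc_\lambda$ is defined through $P_n$, so \eqref{eq:compare} does not apply to it directly.
We show by induction that, outside events of the above kind, there are deterministic numbers $B_\ell\lesssim n\lambda$ with
\begin{equation}\label{eq:inclusion}
\Fc_\lambda\subset\Cc_\ell(\lambda,B_\ell,\bar P)\qquad(2\le\ell\le L).
\end{equation}
For $\ell=2$ only the widths are constrained, and $B_2=n\lambda$ works.
Suppose that \eqref{eq:inclusion} holds for some $\ell<L$.
By Proposition~\ref{prop:cover}, inequality \eqref{eq:compare} applies to $\Gc_\ell(\lambda,B_\ell,\bar P)$.
It therefore holds for $S_\ell h$, for every $\Theta\in\Fc_\lambda$ and every unit vector $h$.
The Courant--Fischer theorem gives $\mu^{(\ell)}_j(\bar P)\lesssim\mu^{(\ell)}_j(P_n)+\lambda$ for all $j$.
By \eqref{eq:dominate},
\[
MN_\ell(M^2\lambda;\Theta,\bar P)\lesssim MN_\ell(M^2\lambda;\Theta,P_n)+m_\ell\le n\lambda\qquad(1\le M\le m_{\ell+1}).
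\]
This is \eqref{eq:inclusion} for $\ell+1$, with a suitable $B_{\ell+1}\ge B_\ell$.

Finally, apply \eqref{eq:compare} to $\{g_\Theta\mid\Theta\in\Cc_L(\lambda,B_L,\bar P)\}$.
We have used $O(L\log n)$ events in total.
With probability at least $1-1/(4n)$, it follows that for every $\lambda$,
\begin{equation}\label{eq:norms}
\|g_\Theta\|^2_{L_2(\bar P)}-C\|g_\Theta\|_n^2\lesssim\lambda\qquad(\Theta\in\Fc_\lambda).
\end{equation}

\subsection{Evaluation of the noise term}

Condition on $X_1,\dots,X_n$, and let $k$ be the integer with $4^k\le n<4^{k+1}$.
For $0\le i\le k$, we have $4^{-i}\lambda\ge n^{-2}$.
The inequality $N(4^{-i}t;S)\le4^iN(t;S)$ gives
\[
\Fc_\lambda\subset\Cc_L(4^{-i}\lambda,\,4^in\lambda,\,P_n).
\]
Thus $\{g_\Theta\mid\Theta\in\Fc_\lambda\}$ has a net in $L_2(P_n)$ with radius $\lesssim2^{-i}\sqrt\lambda$ and log-cardinality $\lesssim4^in\lambda$.
For $g$ in this class, let $g_i$ be a nearest point of the $i$-th net.

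For a fixed $u$, the variable $\langle\xi,u\rangle_n=n^{-1}\sum_j\xi_ju(X_j)$ is centered Gaussian with variance $\sigma^2\|u\|_n^2/n$.
Take a union bound over $\lambda$, over the points of the coarsest net, and over the pairs of points in consecutive nets.
With probability at least $1-1/(4n)$, we have $n^{-1}\sum_j\xi_j^2\le C$ and, for all $g$,
\[
|\langle\xi,g_0\rangle_n|\lesssim\sqrt\lambda\,\|g_0\|_n,\qquad
|\langle\xi,g_i-g_{i-1}\rangle_n|\lesssim2^i\sqrt\lambda\,\|g_i-g_{i-1}\|_n\lesssim\lambda\quad(1\le i\le k).
\]
By the Cauchy--Schwarz inequality, $|\langle\xi,g-g_k\rangle_n|\lesssim\sqrt{\lambda/n}\le\lambda$.
Summing gives $|\langle\xi,g\rangle_n|\lesssim\sqrt\lambda\,\|g\|_n+\lambda$.
Hence, for every $\lambda$,
\begin{equation}\label{eq:noise}
2|\langle\xi,g_\Theta\rangle_n|-\tfrac12\|g_\Theta\|_n^2\lesssim\lambda\qquad(\Theta\in\Fc_\lambda).
\end{equation}

\subsection{Evaluation of the generalization error}

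We always have $\pen(\Theta)\ge1/n$.
If $\pen(\Theta)<1$, there is a grid point $\lambda\in(\pen(\Theta),2\pen(\Theta)]$, and the monotonicity of $\Dc$ gives $\Theta\in\Fc_\lambda$.
If $\pen(\Theta)\ge1$, the left sides of \eqref{eq:norms} and \eqref{eq:noise} are at most $C$.
Thus there is a deterministic $1\le\Lambda_0\lesssim1$ such that, on the above events, every $\Theta\in\Fc$ satisfies
\begin{equation}\label{eq:uniform}
\|g_\Theta\|^2_{L_2(\bar P)}\le C\|g_\Theta\|_n^2+\Lambda_0\pen(\Theta),\qquad
2|\langle\xi,g_\Theta\rangle_n|\le\tfrac12\|g_\Theta\|_n^2+\Lambda_0\pen(\Theta).
\end{equation}

Let $\Lambda\ge2\Lambda_0$, and let $r_n\ge1/n$ be the infimum in \eqref{eq:main}.
Since $\Dc^o$ is nonincreasing, there is a deterministic $\lambda^*\ge1/n$ with $\lambda^*+\Dc^o(\lambda^*)/n\le3r_n$.
With probability at least $1-1/(4n)$, Theorem~\ref{thm:approx} provides $\Theta^*$ such that $\|g_{\Theta^*}\|_n^2\le Cr_n$ and $\pen(\Theta^*)\le C(\log n)^2r_n$.
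Comparing the criterion \eqref{eq:estimator} at $\hat\Theta$ and $\Theta^*$ gives
\[
\|g_{\hat\Theta}\|_n^2-2\langle\xi,g_{\hat\Theta}\rangle_n+\Lambda\pen(\hat\Theta)
\le\|g_{\Theta^*}\|_n^2-2\langle\xi,g_{\Theta^*}\rangle_n+\Lambda\pen(\Theta^*)+\frac1n.
\]
By the second inequality in \eqref{eq:uniform},
\[
\|g_{\hat\Theta}\|_n^2+\Lambda\pen(\hat\Theta)\le3\|g_{\Theta^*}\|_n^2+3\Lambda\pen(\Theta^*)+\frac2n\le C\Lambda(\log n)^2r_n.
\]
By the first inequality in \eqref{eq:uniform}, a bound of the same form holds for $\|g_{\hat\Theta}\|^2_{L_2(\bar P)}$.

The $X'_i$ are independent of $\hat\Theta$.
Conditionally on the data, Bernstein's inequality therefore gives
\[
\|g_{\hat\Theta}\|^2_{L_2(P_X)}\le\frac2n\sum_{i=1}^ng_{\hat\Theta}(X'_i)^2+\frac{C\log n}n\le4\|g_{\hat\Theta}\|^2_{L_2(\bar P)}+\frac{C\log n}n
\]
with probability at least $1-1/(4n)$.
The four exceptional events have total probability at most $1/n$, and \eqref{eq:main} follows.

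\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, $C$, $c>0$ and the constants in $\asymp$ may depend on $\eta,L,s,\sigma$ and $\varepsilon$, but not on $n$ or on the sizes $k$ and $m$ below.
In both parts, $\eta$ is Lipschitz and not constant.
We can therefore fix a point $b_*$ at which $\eta'(b_*)$ exists and is nonzero.

Define the mixed difference
\[
\Delta(b;t_1,\dots,t_J)=2^{-J}\sum_{w\in\{\pm1\}^J}w_1\cdots w_J\,\eta\Bigl(b+\sum_lt_lw_l\Bigr),
\]
and write $\Delta_J(b,t)$ when all steps equal $t$.
For smooth $\eta$, it is $t_1\cdots t_J$ times an average of $\eta^{(J)}$ over points within $\sum_lt_l$ of $b$.
If $y\in\{\pm1\}^J$ or $y=0$, then
\begin{equation}\label{eq:polarize}
2^{-J}\sum_ww_1\cdots w_J\,\eta\Bigl(b+\sum_lt_lw_ly_l\Bigr)=\Delta(b;t_1,\dots,t_J)\,y_1\cdots y_J.
\end{equation}

\subsection{A common construction}

\noindent{\bf The input.}
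Let $z$ be uniform on $\{\pm1\}^D$.
Its \emph{characters} are the $2^D$ products of subsets of its coordinates, and they form an orthonormal basis of the functions of $z$.
A \emph{block} of size $2^D$ and order $J$ is a vector of signs, determined by $z$, such that each character is a product of $J$ distinct entries.

Take independent blocks $i=0,\dots,r$, with orders $J_i$ and sizes $k_0=k$ and $k_1=\dots=k_r=m\le k$.
Put
\[
M=m^r,\qquad p=k^{1-1/s}.
\]
With probability $p$, let $X\in\Rb^d$ be the concatenation of the blocks, and otherwise let $X=0$.
Denote the characters of block $i$ by $\chi_{i,j}$, and extend them by $0$ at the origin.
Let $Q_1$ be uniform.

\medskip\noindent{\bf The first internal layer.}
For each block, choose a step $t_i$ and a bias $b_i$, and put $\kappa_i=|\Delta_{J_i}(b_i,t_i)|$.
The nodes are the triples $(i,j,w)$ with $1\le j\le k_i$ and $w\in\{\pm1\}^{J_i}$.
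Such a node has mass $1/\{(r+1)k_i2^{J_i}\}$ and computes $\eta(b_i+t_i\sum_lw_ly_l)$, where the $y_l$ are the entries whose product is $\chi_{i,j}$.
Its weight function has norm $t_i\sqrt{dJ_i}$.
Let $\alpha\in\Rb^{k_i}$ be a unit vector.
Put $h(i,j,w)=\pm(r+1)\sqrt{k_i}\,\alpha_j\prod_lw_l$ on the nodes of block $i$, with the sign of $\Delta_{J_i}(b_i,t_i)$, and $h=0$ elsewhere.
By \eqref{eq:polarize},
\begin{equation}\label{eq:available}
S_2h=\kappa_ik_i^{-1/2}\sum_j\alpha_j\chi_{i,j},\qquad\|h\|^2_{L_2(Q_2)}=r+1.
\end{equation}

\noindent{\bf The second internal layer.}
Choose a bias $b'$ and positive amplitudes with
\begin{equation}\label{eq:amplitudes}
\delta\le\kappa_0k^{-1/2},\qquad A\le\kappa_im^{-1/2}\quad(1\le i\le r).
\end{equation}
For each $j\in\{1,\dots,m\}^r$, let $u_j$ be a $\pm1$-valued function of block $0$, extended by $0$ at the origin.
Each $u_j$ is a combination of the $\chi_{0,\cdot}$ with a unit coefficient vector, and $u=(u_j)_j$ consists of $Mk$ free signs.
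The nodes are the pairs $(j,w)$ with $w\in\{\pm1\}^{r+1}$.
They have equal mass and compute
\[
\eta\Bigl(b'+\delta w_0u_j+A\sum_{i=1}^rw_i\chi_{i,j_i}\Bigr).
\]
By \eqref{eq:available} and \eqref{eq:amplitudes}, their weight functions have norm at most $r+1$.
By \eqref{eq:polarize}, integrating these nodes against $w_0\cdots w_r$ gives
\[
g_u=\frac\beta M\sum_ju_j\prod_{i=1}^r\chi_{i,j_i},\qquad\beta=\Delta(b';\delta,A,\dots,A).
\]
Since $\eta$ is $1$-Lipschitz, $|g_u|\le|\beta|\le\delta$ on the support of $P_X$.

\medskip\noindent{\bf The remaining layers.}
Let $\Gamma(y)=\eta(b_*+y)-\eta(b_*)$ and $\vartheta\in(0,1]$.
With one node in each further layer, we apply $\Gamma$ to $\vartheta g_u$ exactly $L-3$ times, and call the output $f_u$.
In both applications, the norms $t_i\sqrt{dJ_i}$ and all biases will be bounded as $k\to\infty$.
The networks are then $R$-bounded for a fixed $R$.
We will also have $\delta\to0$, so that
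\begin{equation}\label{eq:linearize}
f_u=\vartheta g_u\,\{\eta'(b_*)^{L-3}+o(1)\}
\end{equation}
uniformly in $u$ and on the support of $P_X$.

\medskip\noindent{\bf The eigenvalue condition.}
Call an operator \emph{small} if, for some $K\ge1$, its rank is at most $CK$ and its squared Hilbert--Schmidt norm is at most $CK^{1-1/s}$.
Its nonzero squared singular values satisfy $\mu_j\le CK^{1-1/s}/j\le Cj^{-1/s}$.
By Weyl's inequalities, a sum of boundedly many small operators satisfies \eqref{eq:eigen} with a fixed $a$.

In each layer, the restriction of the features to the origin has rank at most one and is small.
Away from the origin, $S_2$ has rank at most $(r+1)k$, because each node reads a single block, and its squared Hilbert--Schmidt norm is at most $Cp$.
It is therefore small.
The operators $S_\ell$ with $\ell\ge4$ have rank at most one.
Only the part of $S_3$ away from the origin remains to be checked.

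\medskip\noindent{\bf The testing bound.}
The function $g_u$ is a signed sum of $Mk$ fixed orthogonal functions of equal norm, and $\|g_u\|_{L_2(P_X)}^2=\varrho^2:=p\beta^2/M$.
The Varshamov--Gilbert lemma gives at least $2^{Mk/8}$ sign vectors at pairwise Hamming distance at least $Mk/8$ \citep[Lemma~2.9]{Tsybakov09}.
By \eqref{eq:linearize}, the corresponding $f_u$ have pairwise squared distances $\asymp\vartheta^2\varrho^2$ for large $k$.
The Kullback--Leibler divergence between two of the sample distributions is $n\|f_u-f_{u'}\|_{L_2(P_X)}^2/(2\sigma^2)$.
Choose $\vartheta$ so that $\vartheta^2\varrho^2=\min\{\varrho^2,c_0Mk/n\}$ with a sufficiently small constant $c_0$.
Once $S_3$ has been checked, Fano's inequality gives
\begin{equation}\label{eq:fano}
\mathfrak R_n\ge c\min\Bigl\{\frac{p\beta^2}M,\ \frac{Mk}n\Bigr\}.
\end{equation}

\subsection{Proof of part (a)}

\noindent{\bf Step 1} (differences of the hyperbolic tangent).
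For $\eta=\tanh$, $J\ge1$ and $t>0$, we show that
\begin{equation}\label{eq:tanh}
\max_{|b|\le Jt}|\Delta_J(b,t)|\ge J^{-1}e^{-\pi^2/(2t)}.
\end{equation}
Since $\int_0^\infty\log\coth y\,\drm y=\pi^2/8$ and the integrand is decreasing, $\prod_{i\ge1}\coth^2(it)\le E:=e^{\pi^2/(4t)}$.
Put $y_j=t(J+1-2j)$ and $G(y)=\prod_{j=1}^J\tanh(y-y_j)$.
At $y=t\sum_lw_l$, the numbers $|y-y_j|$ are odd multiples of $t$, each occurring at most twice.
The number of negative factors equals the number of negative $w_l$.
Hence $w_1\cdots w_J\,G(t\sum_lw_l)\ge1/E$.

As a rational function of $e^{2y}$, $G$ is bounded at infinity and has simple poles at the points $-e^{2y_j}$.
Its partial fraction expansion is
\[
G(y)=\alpha_0+\sum_{j=1}^J\alpha_j\tanh(y-y_j),\qquad\alpha_j=\prod_{l\ne j}\coth(y_j-y_l),\qquad|\alpha_j|\le E\quad(j\ge1).
\]
Averaging against $w_1\cdots w_J$ gives $1/E\le\sum_{j\ge1}\alpha_j\Delta_J(-y_j,t)$, which implies \eqref{eq:tanh}.

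\medskip\noindent{\bf Step 2} (the case $s<1/2$).
Let $r$ be the smallest even integer with $r(1-2s)\ge1$.
Then $1\le r(1-2s)<3-4s<1/s$.
We use an odd activation of the form
\[
\eta(y)=c_1y+\tilde\eta(y),\qquad\tilde\eta(y)=c_2y^{r+1}+O(|y|^{r+3}),\qquad c_2\ne0.
\]
If $s\le1/4$, then $r=2$, and $\tanh$ has this form.
Otherwise we take
\begin{equation}\label{eq:special}
\eta(y)=c_3\Bigl\{\tanh y+\sum_{l=1}^{r/2+1}\gamma_l\sin(ly)\Bigr\}.
\end{equation}
The Taylor coefficients of $y,y^3,\dots,y^{r+1}$ in the braces can be prescribed by solving a Vandermonde system for the $\gamma_l$.
We prescribe $1,0,\dots,0,1$, and choose $c_3>0$ so that $\eta$ is $1$-Lipschitz.

Let $m$ be dyadic with $M^{1/s+2-2s}\asymp n$, and let $k=2^D$ be the smallest dyadic number with $k\ge M^{1-2s}$.
Then $m\le k\le2m^{1/s}$.
As block $i$, take $\log_2k_i$ random bits followed by equally many ones.
Its order is $J_i=\log_2k_i\asymp D$, and $d\le2(r+1)D=O(\log n)$.

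Fix a small $\gamma>0$, and take $t_i=\rho/D$ with a constant $\rho>\pi^2/(2\gamma\log2)$.
Let $b_i$ attain the maximum in \eqref{eq:tanh}.
Then $|b_i|\le\rho$ and $t_i\sqrt{dJ_i}\le\rho\sqrt{2(r+1)}$.
The sines contribute at most $C(C/D)^{J_i}$ to $\Delta_{J_i}$, which is smaller than every power of $1/k$.
Thus $\kappa_i\ge k^{-\gamma}$ for large $k$, and we may take
\[
A=k^{-\gamma}m^{-1/2},\qquad\delta=k^{-\gamma}k^{-1/2}\le A,\qquad b'=0.
\]
Since $\eta^{(r+1)}(0)\ne0$ and $A\to0$, we have $|\beta|\asymp A^r\delta$.

To check $S_3$, put $y=A\sum_{i\ge1}w_i\chi_{i,j_i}$ and split each feature as
\[
c_1(y+\delta w_0u_j)\;+\;\{\tilde\eta(y+\delta w_0u_j)-\tilde\eta(y)\}\;+\;\tilde\eta(y).
\]
All three parts vanish at the origin.
The first gives an operator of rank at most $(r+1)k$ and squared Hilbert--Schmidt norm at most $Cp$, so it is small.
The second is bounded by $CA^r\delta$.
Its rank is at most the number $2^{r+1}M$ of nodes, and its squared Hilbert--Schmidt norm is at most
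\[
\frac{Cp}{Mk}=\frac{Ck^{-1/s}}M\le CM^{1-1/s}.
\]
It is therefore small as well.
The third is bounded by $CA^{r+1}$.
It is an odd function of the $r$ signs $w_i\chi_{i,j_i}$, and $r$ is even, so its multilinear expansion has no term of degree $r$.
It is thus a sum of functions each depending on at most $r-1$ of the blocks $1,\dots,r$, and the rank is at most $rM/m$.
Using $k\le2m^{1/s}$, we bound its squared Hilbert--Schmidt norm by
\[
\frac{Cp}{Mm}\le C\,\frac km\,M^{1-1/s}\le C\Bigl(\frac Mm\Bigr)^{1-1/s}.
\]
Hence this part is also small.

Finally,
\[
\frac{p\beta^2}M\asymp k^{-2\gamma(r+1)}M^{-1/s},\qquad\frac{Mk}n\asymp M^{-1/s}\asymp n^{-\frac1{1+2s(1-s)}}.
\]
Since $k\le Cn$, inequality \eqref{eq:fano} proves the assertion when $2\gamma(r+1)<\varepsilon$.

\medskip\noindent{\bf Step 3} (the case $s\ge1/2$).
Take $\eta=\tanh$, $r=0$, $M=1$, and a dyadic $k$ with $k^{1+1/s}\asymp n$.
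Choose block $0$, $t_0$, $b_0$, $\delta$ and $b'$ as in Step~2.
The second internal layer has two nodes, so $S_3$ is small.
We have $\beta=\tanh\delta$ and $p\beta^2\asymp k^{-2\gamma-1/s}$, while $k/n\asymp k^{-1/s}\asymp n^{-1/(1+s)}$.
The assertion follows from \eqref{eq:fano} when $2\gamma<\varepsilon$.

\medskip\noindent{\bf Step 4} (the sigmoid).
We have $\tanh y=2\,\mathrm{sig}(2y)-1$.
Doubling the internal pre-activations turns an $R$-bounded hyperbolic tangent network with $R_b=R$ into a sigmoid network with the same output and both bounds equal to $4R$.
Its features are $(1+\phi_\ell)/2$.
Each $S_\ell$ is thus halved and changed by a bounded operator of rank one, so \eqref{eq:eigen} persists with a larger $a$.

\subsection{Proof of part (b)}

There are an integer $q\ge2$ and a compact interval on which $\eta$ is not of class $C^{q-1}$.
Fix $r\ge q$, and let $\omega_{r+1}$ be the uniform modulus of smoothness of order $r+1$ on that interval.
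For a continuous function, $\int_0^1\omega_{r+1}(t)\,t^{-q}\,\drm t<\infty$ implies membership in $C^{q-1}$ \citep[Chapter~6, Section~3]{DeVoreLorentz93}.
Hence $\omega_{r+1}(t)$ is not $O(t^q)$ for $\eta$.
It follows that there are arbitrarily small $A>0$, each with a point $b$ in the interval, such that
\[
|\Delta_{r+1}(b,A)|\ge A^q.
\]
For such an $A$, let $m$ be the largest dyadic number not exceeding $|\eta'(b_*)|/(2A)$, and put $k=M=m^r$.

For $i\ge1$, let block $i$ list all of its $m$ characters, so that $J_i=1$.
Take $t_i=m^{-1/2}$ and $b_i=b_*$.
For small $A$, we have $\kappa_im^{-1/2}\ge|\eta'(b_*)|/(2m)\ge A$.
For block $0$, divide the $r\log_2m$ bits into $r$ equal groups, list the $m$ characters of each group, and append one entry equal to $1$.
This block has order $r+1$.
Take $t_0=A$ and $b_0=b$, so that $\kappa_0\ge A^q$.
Then $d=2rm+1$, and all the norms $t_i\sqrt{dJ_i}$ are bounded.

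Put $K=\lceil A^{1-q}\sqrt k\rceil$ and $\delta=A/K$.
Then \eqref{eq:amplitudes} holds.
Telescoping in the first step gives
\[
\Delta_{r+1}(b,A)=\sum_{l=1}^K\Delta\bigl(b+(2l-1-K)\delta;\ \delta,A,\dots,A\bigr).
\]
Some $b'\in[b-A,b+A]$ therefore yields $|\beta|\ge A^q/K\ge cA^{2q}k^{-1/2}$.
Away from the origin, $S_3$ has rank at most $2^{r+1}k$ and squared Hilbert--Schmidt norm at most $Cp$, so it is small.

Take $n=\lceil k^{3+1/s}\rceil$.
Since $A\asymp k^{-1/r}$, we obtain
\[
\frac{p\beta^2}M\ge c\,k^{-4q/r}\,k^{-1-1/s},\qquad\frac{Mk}n\asymp k^{-1-1/s}\asymp n^{-\frac{1+s}{1+3s}},\qquad d\le Cn^{1/r}.
\]
Choose $r$ so large that also $4q/r<\varepsilon$.
Letting $A\to0$ along its sequence, we conclude from \eqref{eq:fano} that the assertion holds for infinitely many $n$.

\end{document}
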